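# The Smallest Finder Pattern for Blind Deblurring of Large Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deblurring by maximum entropy on the mean (MEM) calibrates the point spread function from a finder pattern, a set of pixels whose values are known in advance. We determine how small such a pattern can be. We consider noiseless periodic $n\times n$ images with values in $[0,1]$ and nonnegative, normalized, nonsingular $k\times k$ kernels, where $k\ge2$ and $n$ is sufficiently large in terms of $k$. The least number of known pixels which determines the kernel is exactly $k^2$ for almost every image and kernel, $2k^2-2$ for almost every image and every kernel, and $4k(k-1)$ for every image. The lower bounds hold whatever the positions and values of the known pixels. For odd $k$ and any pattern of fewer than $4k(k-1)$ pixels, we also show that every image carrying the pattern is within $O(n^{-1/2})$, in each pixel, of an image for which some blur cannot be identified.

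## 1. Introduction

A blurred image does not in general determine its blur. One remedy is *symbology*: a known pattern is embedded in the image, as in a QR barcode. This idea was used for barcodes in [5, 12]. Rioux, Choksi, Hoheisel, Maréchal and Scarvelis [11] carried it over to general images by means of the MEM method.

In [11, Sec. 3.4] it is observed that the kernel estimate improves when one keeps only the blurred pixels whose entire blurring window lies in the pattern, at the price of limiting the size of the kernel. We call these pixels *clean*. It is not evident that the price must be paid. The other blurred pixels also carry information, and so do the box and positivity constraints which the MEM priors enforce. In this article we ask *how many known pixels are needed to determine a $k\times k$ blur by any method.*

Fix $k\ge2$, and let $K=\{0,\dots,k-1\}^2$ and $G=\mathbb Z_n^2$ with $n\ge 2k-1$. We index kernels so that
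$$(c*x)(s)=\sum_{a\in K}c_a\,x(s+a),\qquad s\in G .$$
A kernel is *admissible* if it is nonnegative, its entries sum to one, and its convolution matrix $C$ is nonsingular. Nonsingularity is also the standing assumption in [11]. A *finder pattern* is a nonempty set $S\subset G$ together with values $p\in[0,1]^S$. The images carrying it form the cube
$$X=\{x\in[0,1]^G: x|_S=p\}.$$
A *pair* $(c,x)$ consists of an admissible kernel and an image in $X$. It is *ambiguous* if $c*x=c'*x'$ for some pair $(c',x')$ with $c'\ne c$. A pair which is not ambiguous is determined by its blurred image.

For $n\ge n_0(k)$, Theorems 1 and 2 give the least size of a pattern which excludes ambiguity:

| | almost every kernel | every kernel |
|---|:---:|:---:|
| **almost every image** | $k^2$ | $2k^2-2$ |
| **every image** | $4k(k-1)$ | $4k(k-1)$ |

Here "almost every" refers to Lebesgue measure on the free pixels and on the normalized kernels. In the two mixed cases, a single null set must serve for all values of the other variable.

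The ambiguities come from exchanging factors:
$$c'*(c*u)=c*(c'*u).\tag{1}$$
The difficulty is to choose $c\neq c'$ and $u$ so that both $c*u$ and $c'*u$ carry an arbitrary prescribed pattern and take values in $[0,1]$. We note three further points.

- The value $4k(k-1)$ is attained by one white pixel in a black square with a corner removed. For this pattern the MEM kernel estimate is stable, uniformly in the image (Section 4).
- The worst case is not confined to a few contrived images. For odd $k$ and smaller patterns, the images belonging to ambiguous pairs are $O(n^{-1/2})$-dense in the maximum norm (Theorem 3).
- Counting clean pixels does not prove the lower bound. Some patterns with no clean pixel exclude all ambiguity (Section 5).

Section 2 fixes notation, and Section 3 establishes the table. Section 4 treats stability and density. Section 5 discusses clean pixels and the limits of our results.

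### 1.1 Current Results

The closest work we know concerns one-dimensional semi-blind channel estimation. De Carvalho and Slock [3] give identifiability conditions in terms of known input symbols. For a single channel of length $k$ and deterministic data, these call for a block of $2k-1$ known symbols. An impulse surrounded by a guard region is a standard pilot design. Romano et al. [13] characterize when a matched-pilot estimator is unaffected by the unknown data, but their necessity statement is specific to that estimator.

Blind deconvolution has also been studied with the factors in generic subspaces of dimensions $m_1$ and $m_2$. Li, Lee and Bresler [8] show that more than $m_1+m_2$ samples identify a given pair. Kech and Krahmer [6] obtain the sharp number $2(m_1+m_2)-4$ for all complex pairs. These theorems do not cover a finder pattern, which is an affine constraint aligned with the pixel basis. That basis is known to be exceptional [4]. Finally, the use of the zero curve of a two-dimensional kernel goes back to Lane and Bates [7].

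Our upper bounds use the standard impulse and a dimension count. The new results are the matching lower bounds and the density theorem.

## 2. Preliminaries

Put $N=k^2$. Let $\mathcal A$ and $\mathcal E$ be the sets of real kernels on $K$ with sum one and sum zero, respectively. Both have dimension $N-1$. Unlabelled norms are Euclidean.

A pattern may consist of several distant pieces, which we place on separate sheets. A *shape* is a finite subset $S$ of $\Lambda=\mathbb Z^2\times\{1,\dots,J\}$. Given a shape, we fix
$$B=\{-R,\dots,R\}^2\times\{1,\dots,J\}\supset S,\qquad B'=B+K,\qquad B''=B'+K .$$
A *placement* is a map $\Lambda\to G$ of the form $(s,i)\mapsto o_i+s$. It is *$L$-separated* if $n\ge L$ and the points $o_i$ are at mutual distance at least $L$. For large $L$ it is injective on any prescribed finite set, and we identify $B''$ with its image. Finitely supported functions are transferred from $\Lambda$ to $G$ by summing over fibres. This operation commutes with convolution.

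**Lemma 1.** *Let $n_j\to\infty$, and let $S_j\subset\mathbb Z_{n_j}^2$ be nonempty sets of bounded cardinality. Along a subsequence, the $S_j$ are the images of one shape under $L_j$-separated placements with $L_j\to\infty$.*

*Proof.* Pass to a subsequence of constant cardinality and label the points. Represent their differences in $(-n_j/2,n_j/2]^2$. Along a further subsequence, each difference is constant or tends to infinity. Having constant difference is an equivalence relation, and we use one sheet for each class. ∎

We identify kernels with polynomials in $z=(z_1,z_2)$, and finitely supported functions on $\Lambda$ with $J$-tuples of Laurent polynomials. Multiplication is adjoint to blurring:
$$\langle f,c*u\rangle=\langle cf,u\rangle .$$
The same identity holds on $G$, with exponents taken modulo $n$. Extreme degrees in each variable add under multiplication. Hence, for a kernel $c$ with positive entries and a rectangle $D$,
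$$\operatorname{supp}(ch)\subset D\quad\Longrightarrow\quad \operatorname{supp}h+K\subset D.\tag{2}$$

We call $c\in\mathcal A$ *prime* if its entries are positive and it is irreducible over $\mathbb C$. The reducible bihomogeneous forms of bidegree $(k-1,k-1)$ make up a Zariski-closed cone, so the prime kernels form an open subset of $\mathcal A$.

The zero set $\Gamma_c\subset(\mathbb C^*)^2$ of a prime kernel is an irreducible curve. By Bézout's theorem, a Laurent polynomial with infinitely many zeros on $\Gamma_c$ is a multiple of $c$. By (2), the only multiples of $c$ supported in $K$ are scalar multiples. In particular, $c$ divides no nonzero element of $\mathcal E$.

## 3. The Size of a Finder Pattern

### 3.1 Patterns Which Determine the Kernel

For nonsingular $c\in\mathcal A$ and $e\in\mathcal E$, define
$$F(c,e,x)=\big(C^{-1}(e*x)\big)\big|_S .$$

**Remark 1.** The only solution of $c*x'=(c+e)*x$ is $x'=x+C^{-1}(e*x)$. Thus every ambiguous pair has the form $(c+e,x)$ with $e\ne0$ and $F(c,e,x)=0$. Conversely, suppose that $F(c,e,x)=0$, where $e\neq0$, $c$ is positive and admissible, and the free pixels of $x\in X$ lie in $(0,1)$. Then $(c+\varepsilon e,x)$ is ambiguous for all small $\varepsilon>0$.

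**Theorem 1.**

*(a) Let $S=\{1-k,\dots,k-1\}^2\setminus\{(k-1,k-1)\}$, and let $p$ equal $1$ at the origin and $0$ elsewhere. Then $|S|=4k(k-1)$ and no pair is ambiguous.*

*(b) Suppose that the sets $s+K$, $s\in S$, are disjoint, and let $p$ be arbitrary. If $|S|\ge k^2$, the ambiguous pairs form a null set. If $|S|\ge2k^2-2$, almost every image belongs to no ambiguous pair.*

*(c) For any $S$ with $n\ge k|S|$, the conclusions of (b) hold for almost every $p$.*

*Proof.* (a) For $a\in K\setminus\{0\}$ we have $-a+K\subset S$, so $(c*x)(-a)=c_a$. The remaining entry follows from the normalization.

(b) For $e\ne0$, the map $F(c,e,\cdot)$ sends $\mathbb R^{G\setminus S}$ onto $\mathbb R^S$. Indeed, if $f\in\mathbb R^S$ is orthogonal to its range, then $g=c^{-1}ef$ is supported in $S$. Restricting $cg=ef$ to $s+K$ gives $g_sc=f_se$. Summing the entries gives $g_s=0$, and hence $f_s=0$.

Let $m=n^2-|S|$ be the number of free pixels. The triples with $e\ne0$, $x|_S=p$ and $F(c,e,x)=0$ therefore form a manifold of dimension $2N-2+m-|S|$. If $|S|\ge N$, this is less than $N-1+m$, so the image of the manifold under $(c,e,x)\mapsto(c+e,x)$ is null.

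For the second assertion we may normalize $\|e\|=1$. The dimension becomes $2N-3+m-|S|<m$, so the projection to $x$ is null.

(c) The set $S$ misses $k-1$ consecutive rows and $k-1$ consecutive columns. For $f\in\mathbb R^S$, the product $ef$ is thus, after translation, an ordinary product of polynomials. It is nonzero when $e$ and $f$ are nonzero, so $F(c,e,\cdot)$ sends $\mathbb R^G$ onto $\mathbb R^S$. Repeat the count with all $n^2$ pixels free and apply Fubini's theorem. ∎

### 3.2 The Linear Information in a Pattern

Fix a shape $S$. For positive $c\in\mathcal A$ and $\xi\in\mathbb R^B$, set
$$H(c)=\{h\text{ finitely supported}:\operatorname{supp}(ch)\subset S\},$$
$$E(c,\xi)=\{e\in\mathcal E:\langle eh,\xi\rangle=0\text{ for all }h\in H(c)\},$$
$$W(c)=\{v\in\mathbb R^{B'}:(c*v)|_B=0\}.$$
Let $Q(c)$ be the orthogonal complement of $cH(c)$ in $\mathbb R^S$.

An element of $H(c)$ is a linear combination of blurred pixels which, for the kernel $c$, involves only known pixels. By (2), it satisfies $\operatorname{supp}h+K\subset B$. Hence $E(c,\xi)$ is well defined. Moreover, $\dim H(c)$ is the nullity of a finite matrix depending linearly on $c$, so it is upper semicontinuous.

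**Lemma 2.** *Let $c$ be prime and $e\in\mathcal E\setminus\{0\}$.*

*(i) The map $u\mapsto(c*u)|_B$ sends $\mathbb R^{B'}$ onto $\mathbb R^B$.*

*(ii) We have $(e*u)|_S\in Q(c)$ if and only if $e\in E(c,(c*u)|_B)$.*

*(iii) The map $v\mapsto(e*v)|_S$ sends $W(c)$ onto $Q(c)$.*

*Proof.* The adjoint of the map in (i) is multiplication by $c$, which is injective. Assertion (ii) follows from $\langle ch,e*u\rangle=\langle eh,c*u\rangle$.

By (ii), the range in (iii) lies in $Q(c)$. If $f\in Q(c)$ is orthogonal to this range, then $ef\in W(c)^\perp=c\,\mathbb R^B$. Since $c$ does not divide $e$, it divides $f$. Thus $f\in cH(c)\cap Q(c)=\{0\}$. ∎

We next bound $\dim H$ at the binomial kernel
$$\beta=4^{1-k}(1+z_1)^{k-1}(1+z_2)^{k-1}.$$
The following is a case of the generalized Hamming weight estimates for product codes [14, 16]. We include a direct proof.

**Lemma 3.** *If $|S|<k^2$, then $H(\beta)=\{0\}$. If $|S|<4k(k-1)$, then $\dim H(\beta)\le N-2$.*

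*Proof.* The coefficients of a one-variable multiple of $(1+z)^{k-1}$ satisfy $\sum_j(-1)^jj^\ell f_j=0$ for $0\le\ell\le k-2$. By Vandermonde's determinant, a nonzero multiple has at least $k$ terms. This applies to each row and each column of an element of $V=\beta H(\beta)$.

Suppose that $d=\dim V>0$. Let $\rho_1\ge\dots\ge\rho_m>0$ be the dimensions of the nonzero restrictions of $V$ to the rows of $\Lambda$. Then $m\ge k$. Deleting $k-1$ entries of a row is injective on the restriction of $V$ to that row. Hence the $j$th row contains at least $\rho_j+k-1$ points of $S$.

Similarly, by the statement about columns, deleting the first $k-1$ rows is injective on $V$. With $r=m-k+1$, we obtain
$$d\le\sum_{j\ge k}\rho_j\le r\rho_k,$$
$$|S|\ge\sum_{j=1}^m(\rho_j+k-1)\ge d+(k-1)(r+\rho_k)+(k-1)^2 .$$
Since $d,r,\rho_k\ge1$, this gives $|S|\ge k^2$. If $d\ge k^2-1$, then $r\rho_k>k(k-1)$, which forces $r+\rho_k\ge2k$. In that case
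$$|S|\ge k^2-1+2k(k-1)+(k-1)^2=4k(k-1).\qquad∎$$

### 3.3 Meeting the Box Constraints

Lemmas 2 and 3 produce exchanges (1) which preserve the pattern, but the resulting images may leave $[0,1]$. To control them we use kernels which annihilate many bounded waves. Call a prime kernel *resonant* if it has infinitely many zeros on the torus $|z_1|=|z_2|=1$.

A kernel is *symmetric* if it is invariant under reflection through the centre of $K$. In that case
$$\hat c(\theta)=e^{-i(k-1)(\theta_1+\theta_2)/2}\,c(e^{i\theta_1},e^{i\theta_2})$$
is real. For odd $k$, let $\iota$ be the unit mass at the centre of $K$, so that $\hat\iota=1$.

**Lemma 4.** *Every neighbourhood of $\beta$ in $\mathcal A$ contains a resonant kernel. If $k$ is odd, it contains a segment*
$$c_t=\frac{\kappa-t\iota}{1-t},\qquad t\in I=[t_0,2t_0]\subset(0,1),\tag{3}$$
*where $\kappa\in\mathcal A$ is symmetric, every $\hat c_t$ changes sign, and all but finitely many $c_t$ are resonant.*

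*Proof.* The symmetric polynomial $(1+2z_1^{k-1})+z_2^{k-1}(2+z_1^{k-1})$ is irreducible by Eisenstein's criterion. Since reducibility is a Zariski-closed condition, there are symmetric prime kernels $\kappa$ arbitrarily close to $\beta$.

A continuous function on $\mathbb R^2$ which changes sign has uncountably many zeros. Now
$$\hat\beta(\theta)=\big(\cos(\theta_1/2)\cos(\theta_2/2)\big)^{k-1}.$$
For even $k$ this changes sign, and so does $\hat\kappa$. Hence $\kappa$ is resonant.

For odd $k$ we have $\min\hat\beta=0$. Choose $t_0$ small, and then choose $\kappa$ so close to $\beta$ that $\min\hat\kappa<t_0$ and the kernels (3) are positive and lie in the given neighbourhood. Since $\hat\kappa(0)=1$, each $\hat c_t$ changes sign. The line $\kappa-t\iota$ contains an irreducible form, so it contains only finitely many reducible ones. ∎

The duality argument in the next lemma is the one which rules out summable homoclinic points in algebraic dynamics (cf. [9]).

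**Lemma 5.** *Let $c$ be resonant and $\varepsilon>0$. There is a linear map $u\mapsto\tilde u$ from $\mathbb R^{B'}$ to the finitely supported functions on $\Lambda$ such that $\tilde u|_{B'}=u$ and $|c*\tilde u|\le\varepsilon\|u\|$ outside $B$.*

*Proof.* Consider the functions $c*v$, where $v$ is finitely supported and vanishes on $B'$. They vanish on $B$. We claim that they are uniformly dense among the functions on $\Lambda\setminus B$ which tend to zero at infinity.

Let $g\in\ell^1(\Lambda)$ vanish on $B$ and annihilate all these functions. Then $f=cg$ is supported in $B'$. On each sheet, $f=cg$ is an identity between continuous functions on the torus, so $f$ has infinitely many zeros on $\Gamma_c$. Hence $f=ch$ with $h$ finitely supported, and (2) gives $\operatorname{supp}h\subset B$. Since $c\neq0$ almost everywhere on the torus, $g=h$. Thus $g=0$, and the claim follows from the Hahn–Banach theorem.

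Now extend each basis vector of $\mathbb R^{B'}$ by zero, correct it using the claim, and extend linearly. ∎

**Lemma 6.** *Let $|S|<4k(k-1)$. There are constants $L,M$ and a nonempty open set $U\subset\mathcal A$ of prime kernels, with entries bounded away from zero and $\dim H(c)\le\dim H(\beta)$, such that the following holds. For every $L$-separated placement, $c\in U$ and $\xi\in[0,1]^B$, there are a unit vector $e\in\mathcal E$ and $u\in\mathbb R^G$ with $\|u\|_\infty\le M$ and*
$$(c*u)|_B=\xi,\qquad (e*u)|_S=0,\qquad \tfrac14\le c*u\le\tfrac34\ \text{ outside }B.\tag{4}$$

*Proof.* By semicontinuity and Lemmas 3 and 4, there is a resonant $c_*$ with
$$\dim H(c_*)\le\dim H(\beta)\le N-2.$$
Let $P$ be the orthogonal projection of $\mathbb R^S$ onto $Q(c_*)$, and define
$$T_{c,e}:\mathbb R^{B'}\to\mathbb R^B\times Q(c_*),\qquad T_{c,e}v=\big((c*v)|_B,\ P[(e*v)|_S]\big).$$
By Lemma 2, $T_{c_*,e}$ is surjective for every unit $e$. By compactness, the maps $T_{c,e}$ are surjective, with uniformly bounded pseudoinverses, for $c$ in a neighbourhood $U$ of $c_*$.

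Let $v_e$ be the solution of least norm of $T_{c,e}v=(\xi-\frac12,0)$. It is continuous in $e$ and satisfies $v_{-e}=v_e$. Also $\|v_e\|\le M_0$, with $M_0$ independent of $c,e,\xi$. The map $e\mapsto(e*v_e)|_S$ is therefore odd and continuous. It sends a sphere of dimension $N-2$ into $c_*H(c_*)$, a space of dimension at most $N-2$. By the Borsuk–Ulam theorem it has a zero $e$.

Apply Lemma 5 to $c_*$ with $\varepsilon=1/(8M_0)$. The extensions $\tilde v_e$ are uniformly bounded and have a common finite support. After shrinking $U$, we have $|c*\tilde v_e|\le\frac14$ outside $B$, and $U$ has the other stated properties. For large $L$, transfer $\tilde v_e$ to $G$ and add the constant $\frac12$. Since $c*1=1$ and $e*1=0$, this gives (4). ∎

### 3.4 The Lower Bounds

To obtain open sets of ambiguous images we shall use the implicit function theorem. The required rank comes from placing points in general position on $\Gamma_c$.

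**Lemma 7.** *Let $c$ be prime and let $\mathcal U\ne\{0\}$ be a subspace of $\mathcal E$. Let $\mathcal F$ be a finite-dimensional space of finitely supported functions on $\Lambda$ which contains no nonzero multiple of $c$. For $v:\Lambda\to\mathbb R$, define the bilinear form $\omega_v(g,f)=\langle gf,v\rangle$ on $\mathcal U\times\mathcal F$.*

*(i) There is a $v$ with $c*v=0$ and $\operatorname{rank}\omega_v\ge\min(\dim\mathcal U,\dim\mathcal F)$.*

*(ii) For a dense set of $e\in\mathcal U$, there is a $v$ with $c*v=e*v=0$ and $\operatorname{rank}\omega_v\ge\min(\dim\mathcal U-1,\dim\mathcal F)$.*

*Proof.* It suffices to find a complex $v$. Indeed, a minor of $\omega_{\operatorname{Re}v+\tau\operatorname{Im}v}$ which is nonzero at $\tau=i$ is nonzero for some real $\tau$. We therefore complexify $\mathcal U$ and $\mathcal F$. Since $c$ is real, they still contain no nonzero multiple of $c$.

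For $(\zeta,\lambda)\in\Gamma_c\times\mathbb C^J$, the wave $v_{\zeta,\lambda}(s,i)=\lambda_i\zeta^s$ satisfies $g*v_{\zeta,\lambda}=g(\zeta)v_{\zeta,\lambda}$. The functionals $g\mapsto g(\zeta)$ span $\mathcal U^*$, and the functionals $f\mapsto\langle f,v_{\zeta,\lambda}\rangle$ span $\mathcal F^*$.

Let $m\le\min(\dim\mathcal U,\dim\mathcal F)$. For $m$ waves, independence of either family of functionals is a nonempty Zariski-open condition. The parameter variety is irreducible, so both conditions can be met at once. The sum $v$ of these waves then gives the form
$$\omega_v(g,f)=\sum_{j=1}^m g(\zeta_j)\langle f,v_{\zeta_j,\lambda_j}\rangle,$$
which has rank $m$. This proves (i).

For (ii), put $\ell=\dim\mathcal U-1$ and $m=\min(\ell,\dim\mathcal F)$. We may assume $\ell\geq1$. Choose $\ell$ waves whose functionals on $\mathcal U$ are independent, and whose first $m$ functionals on $\mathcal F$ are independent. With the $\lambda_j$ fixed, these conditions hold on a nonempty Zariski-open set $O\subset\Gamma_c^\ell$.

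Each tuple in $O$ determines, up to scale, one nonzero $e\in\mathcal U$ vanishing at all its points. The resulting morphism $O\to\mathbb P(\mathcal U)$ has finite fibres, because each such $e$ has finitely many zeros on $\Gamma_c$. Both varieties have dimension $\ell$, so the image contains a nonempty Zariski-open set. It therefore contains a dense set of the real points. For these $e$, take $v$ to be the sum of the first $m$ waves. ∎

We shall use Lemma 7 together with an elementary fact. If $\operatorname{rank}\omega\ge m$ and $\omega_0$ is any form, then $\operatorname{rank}(\omega_0+\sigma\omega)\ge m$ for all but finitely many $\sigma$. An arbitrarily small perturbation therefore achieves the rank.

**Theorem 2.** *There are $n_0$ and $\varepsilon_0>0$, depending only on $k$, such that the following holds for $n\ge n_0$ and every finder pattern $(S,p)$.*

*(a) If $|S|<4k(k-1)$, every kernel in some nonempty open set belongs to an ambiguous pair. Moreover, there are two pairs with the same blurred image whose kernels differ by at least $\varepsilon_0$.*

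*(b) If $|S|<k^2$, there is a nonempty open set of ambiguous pairs.*

*(c) If $|S|<2k^2-2$, every image in some nonempty open subset of $X$ belongs to an ambiguous pair.*

*Proof.* It suffices to treat sufficiently separated placements of a fixed shape, with constants depending on the shape but not on $p$. Indeed, counterexamples for $(n_0,\varepsilon_0)=(j,1/j)$ would then contradict Lemma 1. Since $k^2\le 2k^2-2\le4k(k-1)$, Lemma 6 applies in all three cases. The nonsingular kernels form an open dense subset $U_0$ of $U$.

**(a)** Let $c\in U_0$, and let $\xi$ equal $p$ on $S$ and $\frac12$ on $B\setminus S$. Take $e,u$ from Lemma 6 and put
$$c_1=c+\varepsilon e,\qquad x=c*u,\qquad x'=c_1*u .$$
Both images equal $p$ on $S$, and $c_1*x=c*x'$. If $0<\varepsilon<\min\{1/(4kM),\min_ac_a\}$, then $c_1$ is positive and the free pixels of both images lie in $(0,1)$. Only finitely many $\varepsilon$ make $c_1$ singular. This proves both assertions.

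**(b)** Keep these objects and write $w=C^{-1}u$. By Lemmas 3 and 6, $H(c)=\{0\}$. The function
$$\Psi(c,c_1,x)=\big(C^{-1}(c_1*x)\big)\big|_S$$
takes the value $p$ at our point, and
$$\langle f,\partial_c\Psi[g]\rangle=-\langle g\,c_1f,w\rangle\qquad(g\in\mathcal E,\ f\in\mathbb R^S).$$
The space $\mathcal F=c_1\mathbb R^S$ has dimension $|S|\le N-1$. It contains no nonzero multiple of $c$, because $c\nmid c_1$ and $H(c)=\{0\}$.

Take $v$ from Lemma 7(i) with $\mathcal U=\mathcal E$. Replace $w$ by $w+\sigma v1_{B''}$ and update $u,x,x'$ accordingly. This leaves $u$ unchanged on $B'$, and hence leaves $x,x'$ unchanged on $B$. For a suitable small $\sigma$, the free pixels stay in $(0,1)$ and $\partial_c\Psi$ becomes surjective.

By the implicit function theorem, every nearby pair $(c_1,x)$ admits a nearby solution $c\neq c_1$ of $\Psi=p$. All these pairs are ambiguous.

**(c)** Some of the equations $F=0$ may be redundant, so we first pass to a point where the ranks are constant. Let $U_1$ be the open subset of $U_0$ on which $\dim H(c)$ takes its least value $d$. Choose $(c,\xi)$ to minimize $\dim E(c,\xi)$ subject to
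$$c\in U_1,\qquad \xi|_S=p,\qquad 0<\xi<1\ \text{ on }B\setminus S .$$
Near this point the spaces $H,Q,E$ have constant dimension and vary smoothly. Write $E_0$ and $Q_0$ for the values of $E$ and $Q$ at the point. Then
$$\dim E_0\ge N-1-d,\qquad \dim Q_0=|S|-d.$$
Take $e,u$ from Lemma 6. By Lemma 2(ii), $e\in E_0$. We make three arbitrarily small modifications. Each preserves the two equalities in (4) and keeps the free pixels of $x=c*u$ in $(0,1)$.

*First,* move $e$ within $E_0\setminus\{0\}$ into the dense set given by Lemma 7(ii) for $\mathcal U=E_0$ and $\mathcal F=Q_0$. The vector $(e*u)|_S$ is now small and lies in $Q_0$. The maps in Lemma 2(iii) have locally bounded right inverses. We can therefore restore $(e*u)|_S=0$ by adding to $u$ a small element of $W(c)$, extended by zero.

*Second,* add $\sigma v1_{B'}$ to $u$, with $v$ from Lemma 7(ii). For a suitable small $\sigma$, the map
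$$T:E_0\to Q_0,\qquad Tg=(g*u)|_S,$$
has rank at least $\min(N-2-d,|S|-d)$. The orthogonal complement $Q_1$ of its range in $Q_0$ thus satisfies
$$\dim Q_1\le\max(0,|S|-N+2)\le N-1.\tag{5}$$

Before the last modification we set up the equations. Let $\Pi(c,\xi)$ and $P_0$ be the orthogonal projections onto $E(c,\xi)$ and $Q_0$. For $(c,\eta,x)\in\mathcal A\times E_0\times X$ near our point $(c,e,x)$, put
$$\Phi(c,\eta,x)=P_0F\big(c,\Pi(c,x|_B)\eta,x\big).$$
By Lemma 2(ii), this value of $F$ lies in $Q(c)$, on which $P_0$ is injective for nearby $c$. Hence $\Phi=0$ implies $F=0$. At our point $\partial_\eta\Phi=T$. With $w=C^{-1}u$, we also have
$$\langle f,\partial_c\Phi[g]\rangle=\big\langle f,(\partial_c\Pi[g]e)*u\big\rangle-\langle g\,ef,w\rangle\qquad(g\in\mathcal E,\ f\in Q_1).\tag{6}$$

*Third,* apply Lemma 7(i) to $\mathcal U=\mathcal E$ and $\mathcal F=eQ_1$, which contains no nonzero multiple of $c$. Add $\sigma v1_{B''}$ to $w$. This leaves $u|_{B'}$ unchanged, and with it $\xi$, $T$ and the first term on the right of (6). By (5), a suitable small $\sigma$ gives the form (6) rank $\dim Q_1$.

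The derivative of $\Phi$ in $(c,\eta)$ now maps onto $Q_0$. By the implicit function theorem, every nearby $x\in X$ satisfies $F(c,e,x)=0$ for some positive admissible $c$ and some $e\ne0$. Remark 1 completes the proof. ∎

**Remark 2.** The thresholds are the same if one wishes to recover only the image. In (a), a small change of $u$ at one pixel outside $B'$ ensures that $e*u\ne0$, so $x\ne x'$. In (b) and (c), almost every $x\in X$ has no vanishing Fourier coefficient. For such $x$, the relation $c*x=c'*x$ forces $c=c'$.

## 4. Stability Analysis for Kernel Estimation

At the threshold $4k(k-1)$, the MEM estimate is stable uniformly in the image.

**Remark 3.** Use the pattern of Theorem 1(a), and suppose that $\|b-c*x\|\le\delta$. Put $K_0=K\setminus\{0\}$ and $\tilde b_a=b(-a)$ for $a\in K_0$. Following [11], let $\nu$ be uniform on $[-\epsilon,1+\epsilon]^{K_0}$, and let the probability measure $\bar\eta$ minimize
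$$\mathcal K(\eta,\nu)+\frac\gamma2\big\|\mathbb E_\eta[Y]-\tilde b\big\|^2 ,$$
where $\mathcal K$ is the Kullback–Leibler divergence. Complete $\mathbb E_{\bar\eta}[Y]$ to a kernel $\bar c$ with sum one. Then
$$\|\bar c-c\|\le2k\delta+k^2\sqrt{\frac2\gamma\log\Big(1+\frac1{2\epsilon}\Big)} .$$
Indeed, the uniform measure on $\prod_{a\in K_0}[c_a-\epsilon,c_a+\epsilon]$ has mean $c|_{K_0}$ and divergence $D=(N-1)\log(1+1/(2\epsilon))$. Comparing objective values gives $\|(\bar c-c)|_{K_0}\|\le2\delta+\sqrt{2D/\gamma}$. Finally, $\|e\|\le k\|e|_{K_0}\|$ for all $e\in\mathcal E$.

With one pixel fewer and $n\ge n_0$, Theorem 2(a) shows that every estimator has worst-case error at least $\varepsilon_0/2$, even without noise. For odd $k$, ambiguity also occurs near every image.

**Theorem 3.** *Let $k\ge3$ be odd. There are $n_1$ and $A$, depending only on $k$, with the following property. If $n\ge n_1$ and $|S|<4k(k-1)$, then for every $p$ and every $x_0\in X$ there is an ambiguous pair $(c,x)$ with*
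$$\|x-x_0\|_\infty\le A\,n^{-1/2}.$$

We need two lemmas. The first shows that a local solution can be extended at a cost of order $n^{-3/2}$. The second shows that the solution we must extend has size $O(n)$.

**Lemma 8.** *Fix a shape. Let $c$ be symmetric and prime, and suppose that $\hat c$ has a zero with nonzero gradient. There are $L$ and $A_1$ such that, for every $L$-separated placement, each $v\in W(c)$ has an extension $\tilde v\in\mathbb R^G$ with*
$$\|c*\tilde v\|_\infty\le A_1n^{-3/2}\|v\|.$$

*Proof.* The zero set of $\hat c$ contains an analytic arc. If this arc were straight, $\hat c$ would vanish on a whole line. A line of irrational direction is dense in the torus, which would force $c=0$. A line of rational direction would make $c$ divide a binomial. This is impossible, because Newton polygons add under multiplication and that of $c$ is a square. Hence there is a subarc $\Sigma$ with nonvanishing curvature.

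For complex $\phi\in C_c^\infty(\Sigma)$, consider the arc-length integral
$$\psi(s)=\operatorname{Re}\int_\Sigma e^{i\langle s,\theta\rangle}\phi(\theta)\,d\theta .$$
Then $c*\psi=0$. The stationary phase estimate for curves of nonvanishing curvature [15, Ch. VIII, §3] gives $|\psi(s)|=O((1+|s|)^{-1/2})$.

A real Laurent polynomial orthogonal to all such $\psi$ vanishes on the arc, so it is a multiple of $c$. By (2), the restrictions to $B'$ of $J$-tuples of such functions therefore exhaust $W(c)$. Using a basis, we extend each $v\in W(c)$ linearly to a function $\psi_v$ on $\Lambda$ with
$$c*\psi_v=0,\qquad|\psi_v(s,i)|=O\big((1+|s|)^{-1/2}\big)\|v\| .$$

Let $\chi$ be a Lipschitz function equal to $1$ on $[-\frac18,\frac18]^2$ and to $0$ outside $[-\frac14,\frac14]^2$. The blur of $\chi(\cdot/n)\psi_v$ at $(s,i)$ equals
$$\sum_{a\in K}c_a\Big(\chi\Big(\frac{s+a}n\Big)-\chi\Big(\frac sn\Big)\Big)\psi_v(s+a,i).$$
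This vanishes for $|s|_\infty\le n/8-k$ and is $O(n^{-3/2})\|v\|$ elsewhere.

Transfer $\chi(\cdot/n)\psi_v$ to $G$. By Lemma 2(i), we can subtract a function supported in $B'$, linear in $v$ and of size $O(n^{-3/2})\|v\|$, so that the blur vanishes on $B$. Call the result $v^\sharp$.

On each sheet of $B'$, the other sheets contribute $O(L^{-1/2})\|v\|$. For large $L$, the map $v\mapsto v^\sharp|_{B'}$ is thus an endomorphism of $W(c)$ within $\frac12$ of the identity. Precomposing with its inverse gives the required extension. ∎

**Lemma 9.** *Let $c_t$, $t\in I$, be as in (3), with convolution matrices $C_t$. If $\|y\|_\infty\le1$, $s\in G$ and $\lambda>0$, then*
$$\big|\{t\in I:|(C_t^{-1}y)(s)|>\lambda n\}\big|\le12/\lambda .$$

*Proof.* The discrete Fourier expansion of $y$ gives, for all but finitely many $t$,
$$(C_t^{-1}y)(s)=(1-t)\sum_\theta\frac{a_\theta}{\hat\kappa(\theta)-t}.$$
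The sum has $n^2$ terms, and Parseval's identity gives $\sum|a_\theta|^2\le1$. Hence $\sum|a_\theta|\le n$.

Boole's identity [2, 10] states that, for $a_j\ge0$, real $\tau_j$ and $\mu>0$, the set of real $t$ with $|\sum_ja_j/(\tau_j-t)|>\mu$ has measure $2\sum_ja_j/\mu$. Apply it with $\mu=\lambda n/4$ to the positive and negative parts of $\operatorname{Re}a_\theta$ and $\operatorname{Im}a_\theta$. The total measure is at most $8\sqrt2/\lambda$. ∎

*Proof of Theorem 3.* Suppose the theorem fails. Then there are $n_j\ge j$, patterns of fewer than $4k(k-1)$ pixels, and images $x_j$ carrying them, such that no image of an ambiguous pair lies within $jn_j^{-1/2}$ of $x_j$. By Lemma 1, we may assume that the supports are placements of one shape $S$, with separation tending to infinity. By Lemmas 3 and 4, choose the segment (3) so that $\dim H(c_t)\le N-2$ on $I$.

Let $y_j$ equal $1-2x_j$ outside $S$ and $0$ on $S$. By Lemma 9, there is a $\lambda$ such that, for every $j$, the bounds
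$$|C_t^{-1}x_j|\le\lambda n_j,\qquad|C_t^{-1}y_j|\le\lambda n_j\qquad\text{on }B'\tag{7}$$
hold for a set of $t$ of measure at least $|I|/2$. The set of $t$ satisfying (7) for infinitely many $j$ then also has measure at least $|I|/2$.

Choose such a $t$ for which $c=c_t$ is prime, is nonsingular for all $n$, and for which $t$ is a regular value of $\hat\kappa$. By Lemma 4 and Sard's theorem, these requirements exclude only a null set. Lemma 8 applies to $c$. We pass to the corresponding subsequence.

For $0<\tau\le\frac12$, the image $x_j+\tau y_j$ carries the pattern and has free pixels in $[\tau,1-\tau]$. Put $u=C^{-1}(x_j+\tau y_j)$. Since $\dim H(c)\le N-2$, there is a unit vector $e\in E(c,(c*u)|_B)$. By Lemma 2, (7) and compactness of the unit sphere, there is a $v\in W(c)$ with
$$(e*v)|_S=-(e*u)|_S,\qquad\|v\|=O(n_j).$$
For large $j$, Lemma 8 gives $\|c*\tilde v\|_\infty\le A_2n_j^{-1/2}$, with $A_2>0$ independent of $j$ and $\tau$.

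Take $\tau=2A_2n_j^{-1/2}$ and $x=c*(u+\tilde v)$. Since $c*\tilde v$ vanishes on $B$, the image $x$ carries the pattern. Its free pixels lie in $(0,1)$, and $F(c,e,x)=0$. By Remark 1 it belongs to an ambiguous pair. But $\|x-x_j\|_\infty\le3A_2n_j^{-1/2}$, which is a contradiction for large $j$. ∎

## 5. The Role of Clean Pixels and Further Extensions

If the clean pixels of a pattern determine every kernel, they do so for every image. For large $n$, such a pattern therefore has at least $4k(k-1)$ pixels. Thus the restriction to clean pixels proposed in [11] costs nothing in pattern size in the worst case. For typical pairs it costs a factor approaching four.

Clean pixels are nevertheless not necessary.

**Remark 4.** Let $n>3k$ and $S=\{0,\dots,3k-1\}^2\setminus k\mathbb Z^2$, a square with nine pixels removed. No $k\times k$ window lies in $S$. Yet, for almost every $p$, no pair is ambiguous.

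To see this, fix $c\in\mathcal A$ and a unit $e\in\mathcal E$. Consider the $h$ supported in $\{0,\dots,2k\}^2$ for which $ch$ and $eh$ vanish at the nine missing pixels. They form a space of dimension at least $(2k+1)^2-18\ge2N-2$. If $c*x'=(c+\varepsilon e)*x$ with $x,x'\in X$ and $\varepsilon\ne0$, then pairing with $h$ gives $\langle eh,p\rangle=0$. These are at least $2N-2$ independent conditions on $p$. Since $(c,e)$ has only $2N-3$ parameters, the exceptional $p$ lie in a semialgebraic set of positive codimension.

Several matters remain open. The constants $n_0,\varepsilon_0,n_1$ and $A$ come from compactness and are not explicit, so our lower bounds do not certify a particular image size. The competing kernels may be close to one another, and Theorem 3 gives no lower bound on their distance. We do not know whether its exponent is optimal or whether it holds for even $k$. Theorem 1(b) and (c) assert uniqueness but give no algorithm. Finally, the lower bounds use grey levels and do not apply when the unknown pixels are binary.

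## 6. Conclusion

For large periodic grey-level images and admissible $k\times k$ kernels, the amount of symbology needed for noiseless blind deblurring is $k^2$, $2k^2-2$ or $4k(k-1)$ pixels, according to the guarantee required. No placement of the known pixels, choice of their values, or use of box and positivity constraints lowers these numbers. The last is attained by a single point source, from which MEM recovers the kernel with an explicit error bound independent of the image.
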